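\documentclass[a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\pr}{pr}

\title{Exact Trust-Region Steps in Polynomial Time under Mesh Refinement for
Two-Dimensional Integer Optimal Control with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust-region method SLIP for integer optimal control with total variation
regularization solves an integer program in every iteration. On an $N\times N$ grid this
program has been conjectured to be strongly NP-hard. We prove that the instances which the
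method generates can be solved exactly in time polynomial in $N$. We assume that the
$L^2$-norm of the gradient and the total variation of the initial control stay bounded
under mesh refinement, and that the reset radius does not shrink with the mesh. The degree
of the polynomial depends on these bounds. For linear-quadratic tracking problems with a
mild condition on the discretization, the whole method then terminates in polynomial time.
The result includes vector-valued controls, for which we show that the degree must depend
on the bounds unless the Exponential Time Hypothesis fails. For scalar controls with
contiguous values and gradients bounded in $L^\infty$ we remove this dependence, provided
that each radius may be lowered by an arbitrarily small fixed fraction. An outer iteration
with exact steps then takes $\mathcal O(n^3)$ operations on $n=N^2$ cells, with a large
constant that depends on the bounds and on the fraction.
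\end{abstract}

\section{Introduction}
This paper is about integer programs of the type
\begin{gather}\label{eq:trip}
\begin{aligned}
\min_{y}\quad & E(y)\coloneqq\sum_{v\in V}c_v\cdot y_v+\sum_{uv\in\mathcal E}|y_u-y_v|\\
\text{s.t.}\quad & y_v\in\Xi\text{ for all }v\in V,\qquad
\sum_{v\in V}|y_v-x_v|\le\Delta .
\end{aligned}
\tag{TR-IP}
\end{gather}
Here $(V,\mathcal E)$ is the $N\times N$ grid graph, $\Xi\subset\mathbb Z^p$ is a finite
set of control values, $|\cdot|$ is the $\ell^1$-norm, $x\in\Xi^V$,
$c\in(\mathbb R^p)^V$, and $\Delta\ge0$ is an integer. The main case is $p=1$. These
programs are the subproblems of the sequential linear integer programming method (SLIP), a
trust-region method for integer optimal control problems (IOCPs) with a total variation
penalty, see \cite{LM22,MS23}. The vector $x$ is the current iterate and $y-x$ is the step.
The weight of the penalty has been scaled to one. The last constraint is known as the
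capacity constraint.

On one-dimensional domains the subproblems are shortest path problems, see
\cite{SM23,MW24}. Manns and Severitt \cite{MS24} study two dimensions, where the shortest
path approach needs a graph of size exponential in $N$. They reduce minimum bisection on
grid graphs with holes to the binary case of \eqref{eq:trip}, conjecture that
\eqref{eq:trip} is strongly NP-hard, and develop tools for a branch-and-cut solver. Later
work uses domain decomposition \cite{BM24}, randomized augmentation \cite{YLB25}, and a
specialized simplex method for the relaxation \cite{Yang25}. The recent study \cite{BMMS26}
reports that still no efficient subproblem solver is known in two dimensions. For the
related bisection problem there are exact polynomial algorithms on grid graphs without
holes \cite{PS96,FW15} and a bicriteria approximation scheme on planar graphs \cite{FKM15}.
These do not treat the linear term $c$ or the reference point $x$.

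A user of SLIP does not need to solve every instance of \eqref{eq:trip}. The practical
question is how the cost of the method grows when the control problem is fixed and the mesh
is refined. We show that this growth is polynomial. The reason lies in the trust-region
mechanism. SLIP reaches a small radius only after it has rejected the larger ones, and each
rejection bounds the gain that additional capacity can bring. These bounds force a
geometric regularity on the optimal steps, which a dynamic program can exploit.

\paragraph{Contribution}
All results concern uniform grids on a square and the anisotropic total variation in
\eqref{eq:trip}.
\begin{enumerate}
\item Suppose that the $L^2$-norm of the gradient and the initial total variation are
bounded above, and the reset radius is bounded below, independently of the mesh. Then every
subproblem of the unmodified method can be solved exactly with $N^{C}$ operations, where
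$C$ depends on these bounds but not on $N$ (Theorem \ref{thm:main}). For linear-quadratic
tracking problems, under a condition that linear finite elements satisfy, the method also
stops after polynomially many iterations (Corollary \ref{cor:total}).
\item The exponent $C$ grows linearly with the gradient bound. For a set of four control
values in $\mathbb Z^3$ this growth is optimal under the Exponential Time Hypothesis
(Theorem \ref{thm:hard}).
\item Let the control values be contiguous integers and let the gradient be bounded in
$L^\infty$. If each radius may be lowered by a fixed fraction $\eta$, then all subproblems
of an outer iteration can be solved exactly with $\mathcal O(n^3)$ operations, where
$n=N^2$ (Theorem \ref{thm:cubic}). The bounds and $\eta$ enter only the constant factor.
\end{enumerate}
We do not decide the worst-case complexity of the scalar problem \eqref{eq:trip}. The
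instances in the reduction of \cite{MS24} have unbounded $\|c\|_2$, so that reduction is
consistent with our results.

We use several known ideas. Density estimates for almost minimizers of the perimeter, and
variations that restore a volume constraint, are classical in geometric measure theory, see
\cite{Maggi12}. Dynamic programs over rectangles whose sides are crossed only a few times
are standard in geometric optimization, see \cite{Mitchell99}, and \cite{Fencing18} for an
exact algorithm. Section \ref{sec:relax} uses the decomposition of the total variation into
level sets \cite{DS06}, the transfer of enclosed weight to the edges of a closed walk due
to Park and Phillips \cite{PP93}, and the tracking of homology along a path as in
\cite{EN11}.

\paragraph{Structure of the remainder}
Section \ref{sec:method} states the method and our assumptions. In Section
\ref{sec:structure} we identify a property of all generated subproblems and derive a
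density estimate from it. Section \ref{sec:dp} contains the polynomial algorithm and the
matching lower bound. In Section \ref{sec:relax} we penalize the capacity constraint and
obtain the cubic bound. Section \ref{sec:conclusion} lists open questions.

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$, $V=[N]^2$ and $n=N^2$, where $N\ge2$. We call $(i,j)\in V$ the
cell in column $i$ and row $j$. A rectangle is a product of two intervals in $[N]$. For
$B\subset V$ let $\TV(y;B)$ be the sum of $|y_u-y_v|$ over the edges with both ends in $B$,
and let $\TV(y)=\TV(y;V)$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ run
over all entries of a vector. The set $\Xi$ is fixed and has at least two elements. With
$m\coloneqq\max_{\xi,\xi'\in\Xi}|\xi-\xi'|$ we have
\begin{equation}\label{eq:norms}
\|y-z\|_2^2\le m\|y-z\|_1\qquad\text{for all }y,z\in\Xi^V .
\end{equation}
We count arithmetic operations and comparisons. For rational data, all numbers in our
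subproblem solvers have polynomial encoding length.

\section{Trust-region method for IOCPs under mesh refinement}\label{sec:method}
Let $\Omega=(0,1)^2$ and $\alpha>0$. The underlying control problem is
\begin{equation}\label{eq:iocp}
\min_{w}\ F(w)+\alpha\TV(w)\quad\text{s.t.}\quad w(s)\in\Xi\text{ for almost all }
s\in\Omega .\tag{IOCP}
\end{equation}
We restrict $w$ to be constant on each of $N\times N$ square cells and identify it with a
vector $x\in\Xi^V$. Its total variation as a function is $\TV(x)/N$. Let $F_N$ be the
discretization of $F$. After multiplication by $N/\alpha$ the objective becomes
\[
J(x)\coloneqq f(x)+\TV(x),\qquad f\coloneqq\tfrac N\alpha F_N .
\]
At an iterate $x$ the method sets up \eqref{eq:trip} with a cost vector $c=c(x)$, which is
$\nabla f(x)$ or an approximation of it. The predicted reduction for an integer radius
$D\ge0$ is
\[
\pr(D)\coloneqq\max\{E(x)-E(y): y\in\Xi^V,\ \|y-x\|_1\le D\}.
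\]
This function is nondecreasing and $\pr(0)=0$. Algorithm \ref{alg:slip} is the method of
\cite{LM22} in the form used in \cite{MS24}. Radii are measured in cells. Rounding them
down does not change any feasible set.

\begin{algorithm}[ht]
\caption{SLIP on an $N\times N$ grid}\label{alg:slip}
\textbf{Input:} initial control $x^0\in\Xi^V$, reset radius $\Delta^0\in\mathbb N$,
acceptance ratio $\rho\in(0,1)$
\begin{algorithmic}[1]
\State $x\gets x^0$, $\Delta\gets\Delta^0$
\Loop
\State $y\gets$ a minimizer of \eqref{eq:trip} with data $x$, $c(x)$, $\Delta$
\If{$\pr(\Delta)=0$}
\State \Return $x$
\ElsIf{$J(x)-J(y)\ge\rho\pr(\Delta)$}
\State $x\gets y$, $\Delta\gets\Delta^0$ \Comment{Accept; a new outer iteration begins.}
\Else
\State $\Delta\gets\lfloor\Delta/2\rfloor$ \Comment{Reject.}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The following assumption expresses that the control problem is fixed while $N$ grows.

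\begin{assumption}\label{ass:two}
There are constants $G,T,\theta>0$, independent of $N$, such that $\TV(x^0)\le TN$,
$\theta n\le\Delta^0\le mn$, and
\[
\|c(x)\|_2\le G,\qquad |f(y)-f(x)|\le G\|y-x\|_2\qquad\text{for all }x,y\in\Xi^V .
\]
\end{assumption}

Only in Section \ref{sec:relax} do we need more.

\begin{assumption}\label{ass:inf}
Assumption \ref{ass:two} holds, $\Xi=\{0,\dots,m\}$, and
\[
\|c(x)\|_\infty\le G/N,\qquad |f(y)-f(x)|\le (G/N)\|y-x\|_1\qquad
\text{for all }x,y\in\Xi^V .
\]
\end{assumption}

\begin{remark}
Let $g$ be the piecewise constant $L^2$-gradient of $F_N$ at $x$. Then
$\nabla f(x)_v=g_v/(\alpha N)$. Hence $\|\nabla f(x)\|_2=\|g\|_{L^2}/\alpha$ and
$N\|\nabla f(x)\|_\infty=\|g\|_{L^\infty}/\alpha$. By the mean value theorem, the
conditions on $f$ and $c=\nabla f$ hold if $g$ is bounded in $L^2$, respectively in
$L^\infty$, uniformly in $N$ and over all controls with values in the convex hull of $\Xi$.
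For the undiscretized $F$, the $L^\infty$-bound follows from the usual hypotheses of the
convergence theory, see \cite[Assumption 2.5]{BMMS26}. The experiments in \cite{MS24} use
$\theta=1/16$.
\end{remark}

We record two consequences of the acceptance test. First, $J$ decreases along the iterates.
By Assumption \ref{ass:two} and \eqref{eq:norms}, $f$ varies by at most $mGN$ on $\Xi^V$.
So every iterate satisfies $\TV(x)\le(T+mG)N$, and
\begin{equation}\label{eq:global}
J(x^0)-J(x)\le(T+mG)N,\qquad \pr(D)\le(T+2mG)N\quad\text{for all }D .
\end{equation}
Second, let $y$ be the computed minimizer and let $R\coloneqq f(y)-f(x)-c\cdot(y-x)$. Then
$J(x)-J(y)=\pr(\Delta)-R$. If $\pr(\Delta)>0$, it follows that
\begin{equation}\label{eq:reject}
\text{the step is rejected}\quad\Longleftrightarrow\quad(1-\rho)\pr(\Delta)<R .
\end{equation}

\section{Structure of the generated subproblems}\label{sec:structure}
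In this section we show that an optimal step has variation $\mathcal O(r)$ in every square
of side $r$. The constant does not depend on the mesh, the radius, or the iteration.

\subsection{Tame instances}
\begin{definition}
An instance of \eqref{eq:trip} is \textbf{$\Lambda$-tame} if $\|c\|_2\le\Lambda$ and
$\pr(D)\le\Lambda\sqrt D$ for all integers $D\ge\Delta$.
\end{definition}

The definition places no bound of this form on radii below $\Delta$. In particular, $x$ may
oscillate strongly on small parts of the grid.

\begin{lemma}\label{lem:tame}
Under Assumption \ref{ass:two}, every subproblem of Algorithm \ref{alg:slip} is
$\Lambda$-tame with
\[
\Lambda=\max\Big\{\frac{T+2mG}{\sqrt\theta},\ \frac{2G\sqrt{3m}}{1-\rho}\Big\}.
\]
\end{lemma}
\begin{proof}
We have $\|c\|_2\le G\le\Lambda$. Let $D\ge\max\{\Delta,1\}$. If $D\ge\Delta^0$, then
$N\le\sqrt{D/\theta}$ and \eqref{eq:global} gives the claim. Otherwise let
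$\Delta^0=\Delta_0>\dots>\Delta_k=\Delta$ be the radii of the current outer iteration so
far. Choose $j<k$ with $\Delta_{j+1}\le D<\Delta_j$. Then $\Delta_j\le2D+1\le3D$. The step
for $\Delta_j$ was rejected, and its remainder satisfies $R\le2G\sqrt{m\Delta_j}$ by
\eqref{eq:norms}. Thus \eqref{eq:reject} yields
$\pr(D)\le\pr(\Delta_j)\le2G\sqrt{3mD}/(1-\rho)$.
\end{proof}

\subsection{A density estimate}
Without the capacity constraint, one bounds the variation of a minimizer in a square by
comparing it with a control that is constant there. In \eqref{eq:trip} this competitor may
be infeasible. The next lemma recovers the missing capacity elsewhere at a controlled cost.

\begin{lemma}\label{lem:release}
Let $r\in\mathbb N$ and $z\in\Xi^V$ with $D\coloneqq\|z-x\|_1\ge mr^2$. Then there is
$z'\in\Xi^V$ with
\[
\|z'-x\|_1\le D-mr^2,\qquad E(z')\le E(z)+2mr^2\,\frac{\pr(D)}{D}+16mr .
\]
\end{lemma}
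\begin{proof}
Let $\delta_v=|z_v-x_v|$. Cut the grid after every $r$-th column and every $r$-th row into
tiles with sides at most $r$. There are $r^2$ offsets for doing so, and each edge joins two
different tiles for a fraction $1/r$ of them. Let $\mathcal C$ be the set of edges between
different tiles. Because $\sum_{uv\in\mathcal E}(\delta_u+\delta_v)\le4D$, we can fix an
offset with
\[
\omega\coloneqq\sum_{uv\in\mathcal C}(\delta_u+\delta_v)\le 4D/r .
\]
Give a tile $B$ the mass $D_B=\sum_{v\in B}\delta_v\le mr^2$ and the price
\[
\pi_B=\sum_{v\in B}c_v\cdot(x_v-z_v)+\TV(x;B)-\TV(z;B)
+\sum_{uv\in\mathcal C,\ u\in B}\delta_u .
\]
Suppose that we reset $z$ to $x$ on some set of tiles. The capacity consumption drops by
their total mass. By the triangle inequality on the edges in $\mathcal C$, the objective
rises by at most their total price. The triangle inequality also gives
\[
\sum_B\pi_B=E(x)-E(z)-\sum_{uv\in\mathcal C}\big(|x_u-x_v|-|z_u-z_v|\big)+\omega
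\le\pr(D)+2\omega\le\pr(D)+\frac{8D}r .
\]
Tiles of mass zero have price zero, and we discard them. Sort the others by increasing
ratio $\pi_B/D_B$. Reset $z$ on the shortest initial part of this list whose mass is at
least $mr^2$. This part has mass at most $2mr^2$. Its ratio of price to mass is at most
that of the whole list, and hence at most $\pr(D)/D+8/r$.
\end{proof}

\begin{theorem}[Density estimate]\label{thm:density}
Let $y$ be any minimizer of a $\Lambda$-tame instance and let $Q\coloneqq m(20+3\Lambda)$.
Then every rectangle $B$ with sides at most $r\in\mathbb N$ satisfies $\TV(y;B)\le Qr$.
\end{theorem}
\begin{proof}
At most $4r$ edges leave $B$. If $z,\tilde z\in\Xi^V$ agree outside $B$, then
$\|z-\tilde z\|_1\le mr^2$ and $\|z-\tilde z\|_2\le mr$. Therefore
\begin{equation}\label{eq:local}
E(\tilde z)\le E(z)-\TV(z;B)+\TV(\tilde z;B)+(4+\Lambda)mr .
\end{equation}

First let $\Delta<mr^2$. Let $\tilde x$ agree with $x$ outside $B$ and be constant on $B$.
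Tameness gives $E(x)-E(\tilde x)\le\pr(mr^2)\le\Lambda mr$. Thus \eqref{eq:local} implies
$\TV(x;B)\le(4+2\Lambda)mr$. Resetting $y$ to $x$ on $B$ preserves feasibility. By the
optimality of $y$ and \eqref{eq:local},
\[
\TV(y;B)\le\TV(x;B)+(4+\Lambda)mr\le(8+3\Lambda)mr .
\]

Now let $\Delta\ge mr^2$. Let $z$ agree with $y$ outside $B$ and be constant on $B$. If $z$
is feasible, then $E(y)\le E(z)$. Otherwise $D=\|z-x\|_1$ satisfies
$mr^2\le\Delta<D\le\Delta+mr^2$. The point $z'$ from Lemma \ref{lem:release} is then
feasible, and tameness gives $\pr(D)/D\le\Lambda/\sqrt D\le\Lambda/r$. In both cases
\[
E(y)\le E(z)+(2\Lambda+16)mr\le E(y)-\TV(y;B)+(20+3\Lambda)mr ,
\]
where the second inequality is \eqref{eq:local}.
\end{proof}

\begin{remark}
Comparing $y$ with $x$ alone, as in the first case, would give a constant that grows with
every accepted step. Lemma \ref{lem:release} prevents this accumulation. The estimates are
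linear in the auxiliary variables of the integer programming formulation in \cite{MS24} and
may be added to it as optimality cuts.
\end{remark}

\section{Dynamic programming-based solution}\label{sec:dp}
\subsection{A recursion over rectangles}
By Theorem \ref{thm:density}, every rectangle contains a row or column along which a
minimizer jumps only a bounded number of times. There are polynomially many assignments of
this kind, and fixing one of them splits the rectangle into two parts.

\begin{theorem}\label{thm:dp}
Given $\Lambda$, a minimizer of a $\Lambda$-tame instance of \eqref{eq:trip} can be
computed with $N^{\mathcal O(\Lambda+1)}$ operations. The implied constant depends only on
$\Xi$.
\end{theorem}
\begin{proof}
We may assume $\Delta\le mn$. Let $q=\lfloor Q\rfloor$. Call an assignment of control
values to a segment of a row or column \emph{simple} if it changes its value at most $q$
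times. A segment has at most $P\coloneqq(|\Xi|N)^{q+1}$ simple assignments, where $|\Xi|$
is the number of control values. Their restrictions to subsegments are simple.

The \emph{frame} of a rectangle $B$ consists of the cells outside $B$ that have a neighbour
in $B$. It is the union of at most four segments, its sides. A state is a triple
$(B,\varphi,D)$, where $\varphi$ is an assignment on the frame that is simple on each side
and $D\in\{0,\dots,\Delta\}$. The cost of $z\in\Xi^B$ in this state is
\[
E_{B,\varphi}(z)=\sum_{v\in B}c_v\cdot z_v+\TV(z;B)
+\sum_{uv\in\mathcal E,\ u\in B,\ v\notin B}|z_u-\varphi_v| .
\]

We define values $\Phi(B,\varphi,D)$ recursively, with $\Phi=0$ if $B$ is empty. For
nonempty $B$, choose a full row or column $S$ of $B$ and a simple assignment $\sigma$ on
$S$. Removing $S$ leaves two rectangles $B_1,B_2$, which may be empty. Each side of their
frames is $S$ or part of a side of the frame of $B$. Hence $\varphi$ and $\sigma$ induce
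frame assignments $\varphi_1,\varphi_2$ that are simple on each side. Let
$e(\sigma,\varphi)$ be the sum of the linear terms on $S$, the terms of the edges inside
$S$, and the terms of the edges between $S$ and the frame of $B$. We set
\[
\Phi(B,\varphi,D)=\min\big\{e(\sigma,\varphi)+\Phi(B_1,\varphi_1,D_1)
+\Phi(B_2,\varphi_2,D_2)\big\}.
\]
The minimum is over all $S$, $\sigma$ and integers $D_1,D_2\ge0$ with
$D_1+D_2+\sum_{v\in S}|\sigma_v-x_v|=D$. It is $+\infty$ if there is no such choice.

Every term of $E_{B,\varphi}$ occurs in exactly one of the three summands. By induction on
the size of $B$, a finite value $\Phi(B,\varphi,D)$ is the cost of an assignment on $B$
that consumes capacity at most $D$. Backtracking produces this assignment.

Conversely, let $y$ be a minimizer. We claim that
$\Phi(B,\varphi,D)\le E_{B,\varphi}(y|_B)$ for every state in which $\varphi$ is the
restriction of $y$ and $D\ge\sum_{v\in B}|y_v-x_v|$. Let $r$ be the longer side of $B$.
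Then $B$ is the disjoint union of $r$ rows or of $r$ columns. By Theorem \ref{thm:density},
one of them, say $S$, satisfies $\TV(y;S)\le Q$. Every jump costs at least one, so
$\sigma=y|_S$ is simple. Split the remaining capacity so that $D_i$ covers the consumption
of $y$ on $B_i$. The claim follows by induction.

The frame of $V$ is empty, so $\Phi(V,\emptyset,\Delta)$ is the optimal value. There are at
most $N^4P^4(\Delta+1)$ states. Each has at most $2NP(\Delta+1)$ choices, and a choice is
evaluated with $\mathcal O(N)$ operations. The total is $(|\Xi|N)^{5q+\mathcal O(1)}$.
\end{proof}

\subsection{Run time of the trust-region method}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:two} hold. Then every subproblem that Algorithm \ref{alg:slip}
generates can be solved exactly with $N^{C}$ operations, where $C=\mathcal O(1+G+T)$ and
the implied constant depends only on $\Xi$, $\theta$ and $\rho$.
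\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:dp} with the value of $\Lambda$ from Lemma \ref{lem:tame}.
\end{proof}

For tracking problems with a linear state equation, the acceptance test also bounds the
number of iterations. No stopping tolerance is needed.

\begin{corollary}\label{cor:total}
Let Assumption \ref{ass:two} hold, let $f(x)=\frac12\|Ax-a\|_2^2$ up to a constant, and let
$c=\nabla f$. Suppose that there are $\gamma\in(0,1]$ and $\kappa\ge0$, independent of $N$,
such that
\begin{equation}\label{eq:lattice}
\|Ad\|_2^2\ge\gamma N^{-\kappa}\quad\text{for every integer vector $d$ with }Ad\ne0 .
\end{equation}
Then Algorithm \ref{alg:slip} terminates after $\mathcal O(N^{\kappa+1})$ outer iterations.
Its whole run takes polynomially many operations and evaluations of $f$ and $\nabla f$.
\end{corollary}
\begin{proof}
Let $d=y-x$ be an accepted step. Its remainder is $R=\frac12\|Ad\|_2^2$. If $Ad\neq0$, then
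\eqref{eq:reject} gives $\pr(\Delta)\ge R\ge\gamma N^{-\kappa}/2$. If $Ad=0$, then
$c\cdot d=0$, and $\pr(\Delta)=\TV(x)-\TV(y)$ is a positive integer. In both cases $J$
decreases by at least $\rho\gamma N^{-\kappa}/2$. Now use \eqref{eq:global}. Each outer
iteration has $\mathcal O(\log N)$ subproblems, and Theorem \ref{thm:main} applies to each.
\end{proof}

\begin{remark}
Condition \eqref{eq:lattice} does not require $A$ to be injective. Consider $L^2$-tracking
on $\Omega$ for a linear second-order elliptic equation with bounded coefficients and the
control as source term, such as the advection-diffusion benchmark in \cite{MS24}. Split
each cell into two or four congruent triangles, use linear finite elements, and suppose
that the discrete equation is uniquely solvable. With $h=1/N$, the load vector of an
integer vector $d$ has entries in $(h^2/12)\mathbb Z$. The system matrix has norm
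$\mathcal O(1)$, and the eigenvalues of the mass matrix are of order $h^2$. A nonzero
change of the state therefore has $L^2$-norm at least a constant times $h^3$. This gives
\eqref{eq:lattice} with $\kappa=5$. For a general $f$, the bound
$\mathcal O(N^{\kappa+1})$ follows directly from \eqref{eq:global} if one stops as soon as
$\pr(\Delta)\le N^{-\kappa}$.
\end{remark}

\subsection{Hardness for vector-valued controls}
We show that the exponent in Theorem \ref{thm:dp} cannot be improved in the generality in
which the theorem is stated. NP-hardness of labeling problems on grids is known for the
weighted Potts model \cite{BVZ01}, so our interest is in the dependence on $\Lambda$. We
use the following result of \cite{CHKX06}. Unless the Exponential Time Hypothesis (ETH)
fails, there is no computable function $g$ such that the existence of a $k$-clique in a
graph with $\nu$ nodes can be decided in time $g(k)\nu^{o(k)}$.

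\begin{theorem}\label{thm:hard}
Let $\Xi=\{(2a,\,2b,\,a+b-2ab):a,b\in\{0,1\}\}\subset\mathbb Z^3$. Then \eqref{eq:trip} is
strongly NP-hard. Unless ETH fails, its $\Lambda$-tame instances cannot be solved in time
$g(\Lambda)N^{o(\Lambda)}$ for any computable $g$. Both statements hold already for the
first subproblem of Algorithm \ref{alg:slip} with $x^0=0$, $\Delta^0=mn$ and a linear
function $f$.
\end{theorem}
\begin{proof}
Here $m=4$, and the capacity constraint is void. We describe a control by two bits $a,b$
per cell. Let a graph with nodes $0,\dots,\nu$ and a number $2\le k\le\nu$ be given. Set
$N=(2k+1)\nu$ and $S_i=\{2i\nu+1,\dots,(2i+1)\nu\}$ for $i=0,\dots,k$. Charge a penalty
$7/\nu$ for each cell whose column lies in some $S_i$ and whose bit $a$ differs from
$i\bmod2$. Charge the same penalty with rows and the bit $b$. Let $E_0$ be the sum of the
penalties and the total variation.

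An edge costs $3$ if one bit changes and $4$ if both change. Hence an edge inside a row
costs at least $3$ for a change of $a$ plus $1$ for a change of $b$. In a column the roles
of the bits are exchanged. Fix a row, and let $z$ be the number of sets $S_i$ on which $a$
is wrong throughout. Then the penalty for $a$ in this row is at least $7z$, and $a$ changes
at least $k-2z$ times. Together these contribute at least $3k+z$. They contribute exactly
$3k$ if and only if $a$ is correct on every $S_i$ and changes exactly $k$ times.

It follows that $E_0\ge6kN$. Equality holds precisely for the following controls, which we
call \emph{straight}. The bit $a$ depends only on the column, is correct on each $S_i$, and
changes only after the columns $(2i-1)\nu+p_i$, $i\in[k]$, for some
$p_i\in\{0,\dots,\nu\}$. The bit $b$ depends in the same way on the row, with positions
$q_j$, $j\in[k]$. All values of $E_0$ are multiples of $1/\nu$, so every other control has
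$E_0\ge6kN+1/\nu$.

Call $(i,j,p',q')$ \emph{forbidden} if $i=j$ and $p'\ne q'$, or if $i\ne j$ and $p'q'$ is
not an edge of the graph. A $k$-clique exists if and only if some straight control has no
forbidden tuple $(i,j,p_i,q_j)$. Let $\tau=a+b-2ab$ be the third component of the control.
Put $s=(2i-1)\nu+p'$ and $s'=(2j-1)\nu+q'$. For a straight control,
\[
-\tfrac12(-1)^{i+j}\big(\tau_{s+1,s'+1}-\tau_{s,s'+1}-\tau_{s+1,s'}+\tau_{s,s'}\big)
=(-1)^{i+j}(a_{s+1}-a_s)(b_{s'+1}-b_{s'}).
\]
This number is $1$ if $(p_i,q_j)=(p',q')$ and $0$ otherwise. Let $Z$ be the sum of the
left-hand sides over all forbidden tuples. It is a linear form in $\tau$ with coefficients
in $[-2,2]$, so $|Z|\le2n$ for every control. With $\varepsilon=1/(3\nu n)$, the minimum of
$E_0+\varepsilon Z$ equals $6kN$ if there is a $k$-clique and is larger otherwise.

Up to a known constant, $E_0+\varepsilon Z$ is the objective $E$ for a vector $c$ with
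$\|c\|_\infty\le7/(2\nu)$. Its entries have a polynomially bounded common denominator,
which proves strong NP-hardness. Moreover $\|c\|_2\le7(2k+1)$. Since $x=0$,
\eqref{eq:norms} gives $\pr(D)\le2\|c\|_2\sqrt D$. So the instance is $14(2k+1)$-tame, and
the second statement follows from \cite{CHKX06}. For the last statement take
$f(y)=c\cdot y$.
\end{proof}

\section{Relaxation of the capacity constraint for scalar controls}\label{sec:relax}
For scalar controls we can move the dependence on the data from the exponent to a constant
factor. Throughout this section $\Xi=\{0,\dots,m\}$, which covers all contiguous sets of
integers after a shift. We consider the problem
\begin{equation}\label{eq:pen}
\min_{y\in\Xi^V}\ E(y)+\mu\max\{0,\|y-x\|_1-\Delta\}.\tag{PEN}
\end{equation}
In contrast to the Lagrangian relaxation in \cite{MS24}, unused capacity earns no reward.
Hence every minimizer of \eqref{eq:pen} that satisfies the capacity constraint is optimal
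for \eqref{eq:trip}. We first solve \eqref{eq:pen} for an arbitrary $x$, given an integer
$K\ge2$ with
\begin{equation}\label{eq:K}
\|c\|_\infty\le K/N,\qquad 0\le\mu\le K/N .
\end{equation}
We set $\lambda\coloneqq2K/N$. Afterwards we show that the computed minimizer satisfies the
capacity constraint for most radii.

\subsection{Decomposition into level sets}
Let $x^k$ be the indicator vector of $\{v:x_v\ge k\}$ for $k\in[m]$. For $u\in\mathbb Z^V$
let
\[
b_k(u)\coloneqq\sum_{v\in V}(1-2x^k_v)(u_v-x^k_v).
\]
This affine function equals $\|u-x^k\|_1$ if $u$ is binary. For
$u^1,\dots,u^m\in\mathbb Z^V$ define
\[
\Psi(u^1,\dots,u^m)\coloneqq\sum_{k=1}^mE(u^k)
+\mu\max\Big\{0,\sum_{k=1}^m b_k(u^k)-\Delta\Big\}.
\]
If the $u^k$ are the indicator vectors of the sets $\{y\ge k\}$, then $\Psi$ equals the
objective of \eqref{eq:pen} at $y$. If the $u^k$ are arbitrary binary vectors, then
$y=\sum_ku^k$ lies in $\Xi^V$, and its objective is at most $\Psi$ by the triangle
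inequality. It therefore suffices to minimize $\Psi$ over binary vectors.

By \eqref{eq:K}, replacing one argument $u$ of $\Psi$ by $u'$ increases $\Psi$ by at most
\begin{equation}\label{eq:change}
\TV(u')-\TV(u)+\lambda\|u-u'\|_1 .
\end{equation}
So every component $u$ of an optimal binary tuple satisfies
\begin{equation}\label{eq:almost}
\TV(u)\le\TV(u')+\lambda\|u-u'\|_1\qquad\text{for all }u'\in\mathbb Z^V .
\end{equation}
For binary $u'$ this is optimality. A general $u'$ can be truncated to $[0,1]$ without
increasing either term on the right.

\subsection{Connection to closed walks}
Draw the cell $(i,j)$ as the square $[i-1,i]\times[j-1,j]$. Let $\Gamma$ be the plane graph
formed by the corners and sides of the cells. A \emph{walk system} $W$ is a finite,
possibly empty list of closed walks in $\Gamma$. Let $\ell(W)$ be the number of its steps
that do not run along the boundary of $[0,N]^2$. Its winding number $u_W(i,j)$ is the
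number of rightward steps minus the number of leftward steps in column $i$ at heights at
most $j-1$. We use three standard facts.
\begin{enumerate}
\item[(W1)] The winding numbers of two neighbouring cells differ by the net number of
traversals of their common side. Hence $\TV(u_W)\le\ell(W)$.
\item[(W2)] Let $u$ be binary and extend it by zero outside the grid. Orient each side that
separates a one from a zero so that the one lies on its left. The resulting directed graph
is Eulerian and splits into edge-disjoint simple cycles. They form a system $W(u)$ with
winding number $u$ and $\ell(W(u))=\TV(u)$.
\item[(W3)] A linear form $a\cdot u_W$ is a sum over the steps of $W$. A rightward step
contributes the sum of $a$ over the cells above it in its column. A leftward step
contributes the negative of this sum, and a vertical step contributes zero.
\end{enumerate}

By (W3), one can optimize over walk systems with a shortest path computation. The
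difficulty is that their winding numbers need not be binary, in which case $b_k$ can
underestimate the capacity consumption. We show that it is enough to enforce binary values
on a bounded number of small squares.

Set $s\coloneqq\lfloor N/(10^5K)\rfloor$ and $t\coloneqq90s$, and assume for now that
$s\ge1$. Partition $[N]$ into intervals with lengths between $t$ and $2t$. Their products
partition $V$ into $\mathcal O(K^2)$ rectangles, which we call \emph{boxes}. Tile the lower
left $t\times t$ part of each box by $900$ squares of side $3s$. The central $s\times s$
squares of these tiles are the \emph{candidates} of the box.

\begin{definition}
A \textbf{pattern} selects one candidate in each box, its \textbf{anchor}. A walk system is
\textbf{admissible} if it has at most $L\coloneqq(2K+4)N$ steps, each of its walks starts
on the boundary of a box, and for some pattern the following holds. No step runs between
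two cells of the same anchor, and the winding number at the lower left cell of every anchor
is $0$ or $1$.
\end{definition}

The following auxiliary lemma is proven in Appendix \ref{app:anchor}.

\begin{lemma}\label{lem:anchor}
If a binary vector $u$ satisfies \eqref{eq:almost}, then $W(u)$ is admissible for a
suitable choice of the starting points of its cycles.
\end{lemma}

Conversely, non-binary winding numbers bring an admissible system no advantage.

\begin{lemma}\label{lem:trunc}
Let $W$ be admissible, let $u=u_W$, and let $\bar u$ be the truncation of $u$ to $[0,1]$.
Then $\TV(\bar u)+\lambda\|u-\bar u\|_1\le\TV(u)$.
\end{lemma}
\begin{proof}
Let $e=u-\bar u$. Both $\bar u_v$ and $e_v$ are nondecreasing functions of $u_v$, so
$\TV(u)=\TV(\bar u)+\TV(e)$. By (W1), $u$ is constant and binary on each anchor. Thus $e$
vanishes on the anchors.

Let $(i,j)$ be a cell of a box $B$, and let $j'$ be one of the $s$ rows of its anchor. We
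can reach the anchor from $(i,j)$ along column $i$ and then along row $j'$. So $|e_{i,j}|$
is at most the variation of $e$ along column $i$ of $B$ plus its variation along row $j'$
of $B$. We average over $j'$ and sum over the cells of $B$. The variation along each column
receives a weight of at most $2t$, and that along each row a weight of at most $4t^2/s$.
Hence
\[
\sum_{v\in B}|e_v|\le\frac{4t^2}{s}\TV(e;B)=32400\,s\,\TV(e;B).
\]
Since $\lambda s\le2\cdot10^{-5}$, summation over the boxes gives
$\lambda\|e\|_1\le\TV(e)$.
\end{proof}

\begin{lemma}\label{lem:walks}
For $k\in[m]$ and $b\in\mathbb Z$ let $H_k(b)$ be the minimum of $\ell(W)+c\cdot u_W$ over
the admissible systems with $b_k(u_W)=b$. All finite values $H_k(b)$ and corresponding
systems can be computed with $2^{\mathcal O(K^2\log K)}n^3$ operations for each $k$.
\end{lemma}
\begin{proof}
There are $2^{\mathcal O(K^2)}$ patterns, and we treat each separately. Delete from
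$\Gamma$ the edges between two cells of the same anchor. We build a system step by step.
The state records
\begin{itemize}
\item the number of steps taken, with $\mathcal O(KN)$ possible values;
\item the starting point and the current point of the walk in progress, or that no walk is
in progress, with $\mathcal O(KN)\cdot\mathcal O(n)$ possible values;
\item the partial sum from (W3) for the linear part of $b_k$, with $\mathcal O(Kn)$
possible values, because a step contributes at most $N$ in absolute value;
\item for each anchor, the partial sum for the winding number at its lower left cell.
\end{itemize}

We bound the last item. Let an anchor have the lower left cell $(i_0,j_0)$. For each of its
$s$ columns $i$, let $w_i$ be the partial sum for the winding number at $(i,j_0)$. For
$i>i_0$ consider the set of corners $U=\{i_0,\dots,i-1\}\times\{0,\dots,j_0-1\}$. The
vertical edges that leave $U$ have been deleted. So the steps taken so far enter $U$
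exactly $w_{i_0}-w_i$ times more often than they leave it. These steps form closed walks
and at most one open walk, which gives $|w_{i_0}-w_i|\le1$. Since $\sum_i|w_i|\le L$, we
obtain $|w_{i_0}|\le L/s+1=\mathcal O(K^2)$.

With $\mathcal O(K^2)$ anchors there are thus $2^{\mathcal O(K^2\log K)}n^3$ states. A
transition appends one step. It may open a walk if none is in progress, and it may close
the walk if the step returns to the starting point. A state with a walk in progress has
$\mathcal O(1)$ transitions. The other states have $\mathcal O(KN)$ transitions each, but
there are fewer of them by a larger factor. Each transition has a cost given by $\ell$ and
by (W3) for $c$. The step counter makes the state graph acyclic. One shortest path
computation therefore finds the cheapest way to reach every state. The admissible systems
for the pattern correspond to the paths that end with no walk in progress and with all
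anchor sums in $\{0,1\}$.
\end{proof}

\begin{theorem}\label{thm:pen}
Let $\Xi=\{0,\dots,m\}$ be fixed, let $x\in\Xi^V$ be arbitrary, and let \eqref{eq:K} hold.
Then minimizers of \eqref{eq:pen} for all $\Delta\in\{0,\dots,mn\}$ can be computed with
$2^{\mathcal O(K^2\log K)}n^3$ operations in total.
\end{theorem}
\begin{proof}
If $s=0$, then $n=\mathcal O(K^2)$ and we enumerate $\Xi^V$. Otherwise we compute
$H_1,\dots,H_m$ by Lemma \ref{lem:walks}. Their finite values lie on an interval of length
$\mathcal O(Kn)$. With $\mathcal O(K^2n^2)$ further operations we obtain
\[
H(b)=\min_{\beta_1+\dots+\beta_m=b}\ \sum_{k=1}^mH_k(\beta_k)\qquad\text{and}\qquad
\psi(\Delta)=\min_b\big(H(b)+\mu\max\{0,b-\Delta\}\big)
\]
for all $b$ and $\Delta$.

Fix $\Delta$. By Lemma \ref{lem:anchor} and (W2), an optimal binary tuple is represented by
admissible systems of the same cost. So $\psi(\Delta)$ is at most the optimal value of
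\eqref{eq:pen}. Let $W^1,\dots,W^m$ attain $\psi(\Delta)$, and let $u^k=u_{W^k}$. By (W1)
we have $\Psi(u^1,\dots,u^m)\le\psi(\Delta)$. We truncate the $u^k$ one at a time. By
\eqref{eq:change} and Lemma \ref{lem:trunc}, this does not increase $\Psi$. Hence
$y=\sum_k\bar u^k$ minimizes \eqref{eq:pen}. It is recovered with $\mathcal O(Kn)$
operations for each $\Delta$.
\end{proof}

\subsection{Exact steps for most radii}
Call a radius $\Delta$ \emph{certified} if the point returned for it in Theorem
\ref{thm:pen} satisfies the capacity constraint. This is easy to check, and the point is
then a minimizer of \eqref{eq:trip}. The next lemma is a discrete form of the rising sun
argument for monotone functions.

\begin{lemma}\label{lem:most}
Let $\Lambda\ge1$, $\eta\in(0,\frac12]$, $K=\lceil3\Lambda/\eta\rceil$ and $\mu=K/N$. Let
$\|c\|_\infty\le\Lambda/N$ and $D\in[mn]$, and suppose that
\begin{equation}\label{eq:slope}
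\pr(D')\le\Lambda D'/N\qquad\text{for all integers }D'\ge D .
\end{equation}
Then fewer than $\eta D$ of the radii $0,\dots,D$ are not certified. In particular,
$((1-\eta)D,D]$ contains a certified radius.
\end{lemma}
\begin{proof}
Let $\Delta\le D$ not be certified, and let $y$ be the point returned for it. Then
$\Delta'\coloneqq\|y-x\|_1>\Delta$. Comparing $y$ with a minimizer of \eqref{eq:trip} in
the objective of \eqref{eq:pen} gives
\begin{equation}\label{eq:steep}
\pr(\Delta')-\pr(\Delta)\ge\mu(\Delta'-\Delta).
\end{equation}
We have $\Delta'\le2D$. Otherwise the right-hand side would exceed
$\mu\Delta'/2\ge\Lambda\Delta'/N$, contrary to \eqref{eq:slope}.

Take the smallest uncertified radius $\Delta\le D$ and its interval $[\Delta,\Delta')$.
Repeat this with the smallest uncertified radius in $[0,D]$ that is not yet covered. We
obtain disjoint intervals in $[0,2D]$ that cover all uncertified radii up to $D$. By
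\eqref{eq:steep} and the monotonicity of $\pr$, their total length is at most
$\pr(2D)/\mu\le2\Lambda D/K<\eta D$. Finally, $((1-\eta)D,D]$ contains
$\lceil\eta D\rceil$ integers.
\end{proof}

\begin{theorem}\label{thm:cubic}
Let Assumption \ref{ass:inf} hold, let $\eta\in(0,\frac12]$, and choose $K$ and $\mu$ as in
Lemma \ref{lem:most} for
\[
\Lambda=\max\Big\{1,\ \frac{2(T+2mG)}{\theta},\ \frac{12G}{1-\rho}\Big\}.
\]
Modify Algorithm \ref{alg:slip} as follows: whenever it sets the radius to a value $D\ge1$,
replace this value by the largest certified radius $\Delta\le D$. Then $\Delta$ exists and
satisfies $(1-\eta)D<\Delta\le D$, and every step is an exact minimizer of \eqref{eq:trip}
for the radius in use. Apart from the evaluations of $f$ and $c$, an outer iteration takes
$2^{\mathcal O(K^2\log K)}n^3$ operations. The iteration bound of Corollary
\ref{cor:total} remains valid under its hypotheses.
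\end{theorem}
\begin{proof}
The vectors $x$ and $c$ are fixed during an outer iteration, so one application of Theorem
\ref{thm:pen} serves all of its radii. The statements \eqref{eq:global} and
\eqref{eq:reject} and the iteration bound use only the acceptance test and remain true. By
Lemma \ref{lem:most}, it remains to verify \eqref{eq:slope} for each proposed radius.

Let $D_0=\Delta^0,D_1,\dots$ be the proposed radii of an outer iteration, and let
$\Delta_0,\Delta_1,\dots$ be the radii used. Thus $D_{j+1}=\lfloor\Delta_j/2\rfloor$. Let
$D_k\ge1$, assume by induction that $\Delta_j>D_j/2$ for $j<k$, and let $D'\ge D_k$.

If $k=0$ or $D'>\Delta_0$, then $D'\ge\theta n/2$, and \eqref{eq:global} gives
$\pr(D')\le\Lambda D'/N$. Otherwise let $j<k$ be maximal with $\Delta_j\ge D'$. If $j+1=k$,
then $D_{j+1}\le D'$. If $j+1<k$, then $D_{j+1}<2\Delta_{j+1}<2D'$. In both cases
$\Delta_j\le3D_{j+1}\le6D'$. The step for $\Delta_j$ was rejected, and its remainder is at
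most $2G\Delta_j/N$ by Assumption \ref{ass:inf}. Now \eqref{eq:reject} yields
\[
\pr(D')\le\pr(\Delta_j)\le\frac{12G}{1-\rho}\,\frac{D'}N\le\frac{\Lambda D'}N .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed two-dimensional control problem that satisfies Assumption \ref{ass:two}, exact
trust-region steps can be computed in time polynomial in the number of cells. Whatever the
worst-case complexity of \eqref{eq:trip} may be, it is no obstacle to polynomial scaling of
these steps under mesh refinement. The reset of the radius was introduced for the
convergence analysis in function space. Our proofs show that it also keeps the subproblems
tractable.

The results are asymptotic. The exponent in Theorem \ref{thm:main} and the constant in
Theorem \ref{thm:cubic} are far too large for a literal implementation, and we have not run
experiments. A practical version of Section \ref{sec:relax} might add anchors only where a
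computed walk system has non-binary winding numbers.

Three questions remain open. First, we do not know whether the scalar problem admits a
data-independent exponent for every radius. Theorem \ref{thm:hard} does not rule this out,
because it needs vector-valued controls. Second, the convergent discretization of the
isotropic total variation in \cite{SchM24} is not a sum of local terms, and our dynamic
programs do not apply to it. Third, in three dimensions a separating plane meets an
interface in curves rather than in a bounded number of points, so a density estimate alone
no longer bounds the number of states polynomially.

\appendix
\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
\begin{proof}
Note that $\lambda t\le180\cdot10^{-5}<\frac14$. With $u'=0$, \eqref{eq:almost} gives
$\TV(u)\le\lambda n=2KN$. The system $W(u)$ has at most $4N$ further steps on the boundary
of $[0,N]^2$. So it has at most $L$ steps.

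We claim that no cycle of $W(u)$ lies in the interior of a rectangle of cells with sides at
most $2t$. Suppose that such a cycle has length $l$ and encloses the set $S$ of cells. Each
column that meets $S$ contains at most $2t$ cells of $S$ and at least two horizontal steps
of the cycle. Hence $S$ has at most $tl$ cells. Let $u'$ be the winding number of $W(u)$
without this cycle. Then $\|u-u'\|_1\le tl$, and $\TV(u')\le\TV(u)-l$ by (W1). Now
\eqref{eq:almost} gives $l\le\lambda tl$, a contradiction. In particular, every cycle meets
the boundary of a box, and we let it start there.

It remains to find in each box $B$ a candidate on which $u$ is constant. Setting $u$ to
zero on $B$ and using \eqref{eq:almost} gives
\[
\TV(u;B)\le8t+4\lambda t^2\le9t=810s .
\]
Suppose that $u$ is not constant on a candidate, and let $B'$ be the surrounding square of
side $3s$. Some cycle of $W(u)$ runs between two cells of the candidate. By the claim, this
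cycle reaches the boundary of $B'$. Until it first does so, it uses at least $s$ edges, and
each of them separates two cells of $B'$ with different values. Thus $\TV(u;B')\ge s$. The
$900$ squares $B'$ in $B$ are disjoint, so this cannot happen for all candidates.

In each box we choose a candidate on which $u$ is constant as the anchor. Then $W(u)$ has
no step between two cells of an anchor, and its winding number $u$ is binary.
\end{proof}

\end{document}
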